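# Learning Unions of $t$ Boxes over the Reals in Time $\mathrm{poly}(n)\cdot 2^{t^{7/30+o(1)}}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beimel and Kushilevitz [4] learn unions of $t$ possibly intersecting boxes in $\Re^n$, in the PAC model with membership queries, in time $\mathrm{poly}(n,2^t)$. We reduce the running time to $\mathrm{poly}(n)\cdot 2^{O(t^\gamma)}$ for every constant $\gamma>7/30$. The number of boxes that can be learned in polynomial time thus rises from $O(\log n)$ to $O(\log^{4.28}n)$. The bound is new even for $t$-term DNF formulae, where the best published running time is $\mathrm{poly}(n)\cdot2^{\tilde O(\sqrt t)}$.

**Keywords:** PAC learning, Membership queries, Boxes, DNF, Dimension reduction.

## 1 Introduction

Unions of axis-parallel boxes are among the most studied geometric concept classes. They describe sets of rules over numerical attributes, and over $\{0,1\}^n$ they are exactly the DNF formulae. Building on their algorithm for finite domains [3], Beimel and Kushilevitz [4] learn $t$ disjoint boxes in $\Re^n$ in polynomial time. When the boxes may intersect, their running time is exponential in $t$.

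This paper proves two results about intersecting boxes: (1) with membership queries, learning a union of $t$ boxes in $\Re^n$ reduces in polynomial time to the same problem in dimension $O(t\log t)$; and (2) for every $\gamma>7/30$, such unions are PAC+MQ learnable, under every distribution, in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))\cdot2^{O(t^\gamma)}$.

The reduction walks from a positive example in a random direction until it reaches a corner of a box that has not been found yet. Queries along the axes then give an enclosing box. Because the direction is random, only $O(t\log t)$ coordinates are needed to exclude the negative examples inside this enclosing box.

In low dimension we compute a list of functions from the unlabeled sample, such that every box is close to a linear combination of them with moderate coefficients. The key step is a dichotomy. Either the constraints that a point violates cluster in small sets of coordinates, which can be treated separately, or their number can be estimated from a short advice string.

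As in [4], the algorithm only compares input numbers, and its queries are assembled from coordinates of examples. Its hypothesis is evaluated without queries, but it is not a union of boxes.

The closest earlier results concern DNF. Blum and Rudich [5] learn $t$-term DNF in time $\mathrm{poly}(n,2^t)$. Alman, Nadimpalli, Patel and Servedio [1] improve this to $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt t)}$. Both results hold in the exact model, whereas ours is for PAC+MQ. Our enclosing boxes and coordinate sets are analogues of the stems and auxiliary variables of [1], and walks of a similar kind appear in [5, 9].

Klivans and Servedio [17] learn DNF over $d$ variables in time $2^{\tilde O(d^{1/3})}$ using Chebyshev polynomials. Guessing a restriction of the sample before applying such polynomials is an idea of [11, 12]. We also borrow Maurey's sampling argument (see [18], and [8] for algorithmic uses) and greedy covers in the style of the container method [16]. Shrinking the set of coordinates recalls the disjointness protocol of [2]. The intermediate exponent $1/4$ of Corollary 3.6 appears in [7] for quantum protocols under product distributions.

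## 2 Preliminaries

### 2.1 Classes of Boxes

A box is a product $B=B[1]\times\cdots\times B[n]$ of closed bounded intervals. The $(+1)$-end of an interval is its maximum, and the $(-1)$-end is its minimum. Sets are identified with their indicator functions.

For points $x,v$ and $K\subseteq[n]$, let $\langle x,K,v\rangle$ be the point that agrees with $x$ on $K$ and with $v$ elsewhere. If $f$ is a union of $t$ boxes, then the *section* $x\mapsto f(\langle x,K,v\rangle)$ is a union of at most $t$ boxes in $\Re^K$.

### 2.2 The Learning Model

In the PAC model [19] the learner is given $\epsilon$, $\delta$, the bound $t$, and examples $\langle x,f(x)\rangle$ with $x$ drawn from an unknown distribution. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$. In the PAC+MQ model it may also ask for the value of $f$ at points of its choice. Operations on real numbers take unit time.

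**Theorem 2.1 [6]** *With probability $1-\delta$ over a sample of size $\mathrm{poly}(n,m,1/\epsilon,\log(1/\delta))$, every union of $m$ boxes in $\Re^n$ that is consistent with the sample has error at most $\epsilon$.*

**Theorem 2.2 [13]** *Suppose that, for every distribution, an algorithm runs in time $T$ and with probability $2/3$ outputs a hypothesis that has error at most $1/2-1/T$ and can be evaluated in time $T$. Then the class is PAC learnable in time $\mathrm{poly}(T,1/\epsilon,\log(1/\delta))$.*

### 2.3 Polynomials

**Fact 2.3** *Let $m\ge1$ be an integer and let $0<\zeta\le1/3$.*

*(a) There is a polynomial $q_m$ of degree $k=O(\sqrt m\log(1/\zeta))$ with $q_m(0)=1$, $0\le q_m\le1$ on $[0,m]$, and $q_m\le\zeta$ on $[1,m]$.*

*(b) [10] The AND of $m$ bits is approximated within $\zeta$ on $\{0,1\}^m$ by a multilinear polynomial of degree $k=O(\sqrt{m\log(1/\zeta)})$.*

For (a), evaluate a Chebyshev polynomial at $1+(1-z)/m$, square it, and normalize. Markov's inequality for polynomials gives $|q_m'|\le k^2/m$ on $[0,m]$. A polynomial of degree $k$ that is bounded by 1 on $[0,1]$ has coefficients of total magnitude $2^{O(k)}$. In (b) the total magnitude is $(2m)^{O(k)}$.

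## 3 Approximating a Box in Low Dimension

### 3.1 Explicit Functions

In this section $d\le N$, and $X$ is a finite multiset in $\{0,\dots,N\}^d$ with uniform measure $\mu$ and expectation $\mathbf E$. There is an unknown vector $\theta\in\{1,\dots,N+1\}^d$. A point $x$ *violates* $j$ if $x_j\ge\theta_j$. Let $Q_U(x)$ indicate that $x$ violates no $j\in U$, and let $Q=Q_{[d]}$. To *erase* a coordinate is to set it to 0.

Fix a small rational $c\in(0,1/2]$. Put $\lambda=\lceil\log^4N\rceil$ and $\zeta=N^{-C}$. Each statement holds for every constant $C$, once $N$ is large in terms of $c$ and $C$. An error of $N^{O(1)}\zeta$ is therefore as good as an error of $\zeta$. The notation $O^*$ hides a factor $N^{O(c)}$, where the constant in the exponent depends only on $C$.

**Definition 3.1 [Cost]** *An object is* $D$-explicit *if it is printed by a program of at most $D$ bits that reads $X$ and halts within $2^D|X|^2$ steps. It is* explicit *if $D=\mathrm{polylog}\,N$. A function $F$ has* cost $D$ *if $F=\sum_i\alpha_i\psi_i$, where the $\psi_i:X\to\{0,1\}$ are $D$-explicit and $\sum_i|\alpha_i|\le2^D$. It* approximates *$G$ if $\mathbf E|F-G|\le\zeta$. It is* bounded *if $0\le F\le1$ on $X$.*

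The choice of program may depend on $\theta$, so the program acts as advice. Up to polylogarithmic factors, costs add under multiplication, and summing $2^D$ functions adds $D$ to the cost. Carrying out a construction inside a $D$-explicit subset of $X$ also adds $D$. Averaging does not increase the cost.

**Lemma 3.2** *(a) If $m\le N^2$ boolean functions have bounded approximations of cost $D$, then their AND has a bounded approximation of cost $O^*(\sqrt m\,D)$.*

*(b) Suppose that for all $X,\theta$ there are a partition of $X$ into $D$-explicit cells and a function $F$ of cost $D$ with the following property: certain* good *cells have total measure at least $1/2$, and $\mathbf E[1_{\rm good}|F-Q|]\le\zeta$. Then $Q$ has an approximation of cost $O^*(D)$, which is bounded if $F$ always is.*

**Proof:** For (a), take $q_m(\sum_i(1-F_i))$, where the $F_i$ are the given approximations. By the derivative bound, its error is at most $(1+k^2)\zeta$.

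For (b), use $F$ on the good cells and recurse inside each of the other cells. After $\lceil\log(1/\zeta)\rceil$ levels, output 0. The remaining measure halves at each level, so the error is at most $3\zeta$. $\square$

### 3.2 Estimating the Number of Violations

Let $X_1\subseteq X$, a map $x\mapsto I(x)\subseteq[d]$, and a number $p\in(0,1]$ be explicit. Let $k=O(\log N)$ be even. For a sequence $A$ of coordinates, with repetitions allowed, put

$$\mu(A)=\mu\{x\in X_1:A\subseteq I(x)\},\qquad \rho_A(j)=\frac{\mu(Aj)}{p\,\mu(A)},$$

with $\rho_A=0$ if $\mu(A)=0$. A distribution $\nu$ on $[d]$ is *smooth* if $\sum_j\nu(j)\lceil\rho_A(j)^{1+c}\rceil\le\lambda^6$ for every $A$ of length less than $k$.

**Lemma 3.3** *For every smooth $\nu$ there is an explicit distribution $\hat\nu$ such that*
$$\mathbf E\Big[1_{X_1}\big(\nu(I(x))-\hat\nu(I(x))\big)^k\Big]\le(p/100)^k.$$

**Proof:** Let $H=\lceil(400\lambda^6)^{1/c}\rceil$ and $\xi=1/(1000H)$, and let $r$ be a sufficiently large multiple of $\xi^{-2}k\log N$. Define tensors on $[d]^k$ by $P(A)=\mu(A)/p^k$ and $h=\min(P,H^k)$.

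Call a vector *sparse* if it is the difference of the empirical distributions of two $r$-tuples. A *test* is a vector obtained from $h$ by contracting its first $i<k$ indices with sparse vectors, leaving the next index free, and fixing the others. There are $2^{\mathrm{polylog}N}$ tests.

By Hoeffding's inequality, some tuple of $\mathrm{polylog}\,N$ samples from $\nu$ has an empirical distribution $v$ with $|g\cdot(\nu-v)|\le\xi\|g\|_\infty$ for all tests $g$. This tuple is the advice. Linear programming finds a smooth $\hat\nu$ that satisfies the same inequalities, since $\nu$ is a feasible solution. Thus $e=\nu-\hat\nu$ satisfies $|g\cdot e|\le2\xi\|g\|_\infty$ for every test.

The expectation in the lemma equals $p^k\,(P\cdot e^{\otimes k})$. We bound the contributions of $P-h$ and $h$ separately.

First, $0\le P-h\le P^{1+c}/H^{ck}$ and $P(A)\le\prod_i\rho_{A_{<i}}(A_i)$. Also $|e|\le\nu+\hat\nu$. Summing over the indices from last to first and using smoothness gives
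$$|(P-h)\cdot e^{\otimes k}|\le(2\lambda^6/H^c)^k\le200^{-k}.$$

Second, let $e_1,\dots,e_k$ be independent sparse vectors of mean $e$, each formed from $r$ samples of $\nu$ and $r$ samples of $\hat\nu$. Let $h_i$ be $h$ contracted with $e_1,\dots,e_i$, and condition on these $i$ vectors. Each of the at most $d^k$ entries of $h_{i+1}$ is $g\cdot e_{i+1}$ for a test $g$ with $\|g\|_\infty\le\|h_i\|_\infty$. The mean of such an entry has magnitude at most $2\xi\|h_i\|_\infty$. The expected largest deviation from the means is $O(\sqrt{k\log N/r})\|h_i\|_\infty\le\xi\|h_i\|_\infty$. So each contraction multiplies the expected norm by at most $3\xi$. The scalar $h_k$ has mean $h\cdot e^{\otimes k}$, and hence
$$|h\cdot e^{\otimes k}|\le(3\xi H)^k\le200^{-k}.\qquad\square$$

### 3.3 Splitting the Constraints

Let $\Phi\le\sqrt N$ be a power of 2. The *scale* of $U\subseteq[d]$ is the largest $s\in\{1,2,4,\dots,\Phi\}$ with $|U|\le d/s^2$.

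**Lemma 3.4** *For all $X,\theta$ there are an explicit partition of $X$ into* kept, rejected *and* abandoned *points, an explicit map giving each kept $x$ a list $\mathcal A(x)$ of subsets of $[d]$, a further list $\mathcal B$, and a set $T\subseteq[d]$, with the following properties. Here $x'$ is $x$ with the sets of $\mathcal A(x)$ erased.*

1. *The abandoned points have measure $O(1/\log^2N)$.*
2. *Each individual set in the lists is explicit. For each kept $x$, the lists $\mathcal A(x)$ and $\mathcal B$ contain $O^*(s)$ sets of scale $s$, and together they cover at most $d/2$ coordinates.*
3. *$|T|=O^*(d/\Phi)$, and $\mathbf E[1_{\rm kept}\cdot\#\{j\in T:x'\text{ violates }j\}]=O^*(d/\Phi^2)$.*
4. *Outside a set of measure $\zeta$, rejected points have $Q(x)=0$, and kept points have*
$$Q(x)=Q_T(x')\prod_{U\in\mathcal A(x)\cup\mathcal B}Q_U(x).$$

Neither $T$ nor the whole list $\mathcal B$ is claimed to be explicit.

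**Proof:** We maintain the kept set $X_1$, the erased points $x'$, a set $S$ of active coordinates, and a number $p$. Initially $X_1=X$, $S=[d]$ and $p=1$, and $T$ and the lists are empty. The *frequency* of $j$ is $\mu\{x\in X_1:x'_j\ge\theta_j\}$. Frequencies never increase, and every $j\in S$ will have frequency at most $p$. Let $S_p$ consist of those $j\in S$ whose frequency exceeds $3p/4$, and put
$$m_p=2p^{-c}\min\{d/(p\Phi^2),\ 2\lambda^2d/\Phi\}.$$

If $|S_p|\le m_p$, move $S_p$ from $S$ to $T$ and replace $p$ by $3p/4$. Otherwise perform the round below, which at least halves $|S_p|$. Stop when $p\le\zeta/(2N)$. There are $O(\log^2N)$ rounds, and property 3 follows by summing $m_p$ and $p\,m_p$.

Put $a_s=s^{1+c}/\lambda$, and choose an even $k=O(\log N)$ with $5^{-k}\le\zeta/N^2$. A round begins with $S'=S_p$ and $m=|S_p|$, and has four steps.

*Step 1: Discretize.* For each $j\in[d]$, let $\tau_j\ge1$ be the largest value with $\mu\{x\in X_1:x'_j\ge\tau_j\}>3p/4$. If there is no such value, or if this measure exceeds $p$, put $\tau_j=\infty$. For $j\in S'$ we have $\theta_j\le\tau_j<\infty$. Keep $\tau$ fixed during the round, and let $I(x)=\{j:x'_j\ge\tau_j\}$. Then $\mathbf E[1_{X_1}|I(x)|]\le pd$. Abandon the points with $|I(x)|>\lambda pd$, which have measure at most $1/\lambda$.

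*Step 2: Erase clusters.* A *level set* is a set $U=\{j:\rho_A(j)\ge\varphi\}$, where $|A|<k$ and $\varphi\in\{1,2,4,\dots\}$ is at most $1/p$. Let $\kappa=1/(\lambda kd^k)$. Repeat the following, updating $I$, $\mu(A)$ and $\rho_A$, until neither case applies.

- If $0<\mu(A)<\kappa$ for some $|A|<k$, abandon the kept points with $A\subseteq I(x)$.
- Otherwise, suppose a level set $U$ of scale $s$ has $\varphi|U|>2\lambda d/a_s$. For every kept $x$ with $|I(x)\cap U|>\lambda pd/a_s$, erase $U$ and append it to $\mathcal A(x)$.

The first case occurs at most once for each $A$, so it abandons measure at most $1/\lambda$ in total. In the second case the mean of $|I(x)\cap U|$, over kept points with $A\subseteq I(x)$, exceeds $2\lambda pd/a_s$. Therefore $\mathbf E[1_{X_1}|I(x)|]$ drops by at least $\kappa\lambda pd/a_s$. The loop thus has $2^{\mathrm{polylog}N}$ iterations, and each set is named by its iteration number. Each point receives at most $a_s$ sets of scale $s$. At the end, every level set satisfies
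$$\varphi|U|\le2\lambda^2d/s^{1+c}.\tag{1}$$

*Step 3: Cover clustered constraints.* While a level set $U$ of scale $s$ has $|U\cap S'|>m/a_s$, append it to $\mathcal B$ and remove its elements from $S'$ and $S$. This adds at most $a_s$ sets of scale $s$, each named by the round, $A$ and $\varphi$. If now $|S'|\le m/2$, the round ends.

*Step 4: Reject.* Otherwise let $\nu$ be uniform on $S'$. We check that $\nu$ is smooth. A level set of scale $s<\Phi$ has $|U|>d/(4s^2)$, so (1) gives $\varphi\le8\lambda^2s^{1-c}$. Step 3 gives $\nu(U)\le2\lambda/s^{1+c}$. Hence $\varphi^{1+c}\nu(U)\le128\lambda^5$.

For a level set of scale $\Phi$, the bounds $\varphi\le1/p$, $|U|\le d/\Phi^2$ and (1) give
$$\varphi^{1+c}\nu(U)\le2p^{-c}\varphi|U|/m\le m_p/m\le1.$$
Summing over the $O(\log N)$ values of $\varphi$ proves smoothness.

Take $\hat\nu$ from Lemma 3.3. Outside a set of measure $5^{-k}$, kept points satisfy $|\nu(I(x))-\hat\nu(I(x))|\le p/20$. Reject the kept points with $\hat\nu(I(x))>p/20$. Apart from the exceptional set, such a point has $I(x)\cap S'\ne\emptyset$, and so $Q(x)=0$.

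Now $\mathbf E[1_{X_1}\nu(I(x))]\le p/10+5^{-k}\le p/4$. So for at least half of the $j\in S'$, the measure of $\{x\in X_1:j\in I(x)\}$ has fallen from more than $3p/4$ to at most $p/2$. The frequency of such a $j$ has fallen by more than $p/4$, so it leaves $S_p$. This completes the round.

Each round abandons measure at most $2/\lambda$, which gives property 1. It adds sets of total size at most $\sum_s2a_sd/s^2=O(d/\lambda)$ to $\mathcal A(x)$ and $\mathcal B$, which gives property 2. Property 4 can fail only on the exceptional sets of Step 4, or when $x'$ violates a coordinate that is still active at the end. These events have total measure at most $\zeta$.

Finally, the partition and $\mathcal A$ are determined by which steps were performed and by the advice for each $\hat\nu$. They are therefore explicit. $\square$

Let $\mathsf B(\beta)$ be the statement that, for all $d\le N$, $X$ and $\theta$, the function $Q$ has a bounded approximation of cost $O^*(d^\beta)$.

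**Lemma 3.5** *Assume $\mathsf B(\beta)$. Let $\Delta\ge1$ and $\Phi\le\Delta^2$, and put*
$$D=\Delta+(d/\Delta)^\beta+(\Phi/\Delta)(d\Delta^2/\Phi^3)^\beta.$$
*There are a partition of $X$ into $O^*(\Delta)$-explicit cells, with good cells of total measure at least $3/4$, and a bounded function $F$ of cost $O^*(D)$, such that the following holds. Each good cell $Y$ has a set $T_Y$ of $O^*(d/\Phi)$ coordinates and an $O^*(\Delta)$-explicit erasing map $x\mapsto\tilde x$. Writing $Y$ for the cell of $x$,*
$$\mathbf E\big[1_{\rm good}\,|Q(x)-F(x)Q_{T_Y}(\tilde x)|\big]\le\zeta,$$
$$\mathbf E\big[1_{\rm good}\cdot\#\{j\in T_Y:\tilde x\text{ violates }j\}\big]=O^*(d/\Phi^2).$$

**Proof:** Apply Lemma 3.4, and consider a scale $s>\Delta$. Divide the sets of this scale in $\mathcal B$, and separately those in $\mathcal A(x)$, into groups of $\lceil\Delta^2/s\rceil$ sets. Pad with empty groups so that the number of groups, $O^*(s^2/\Delta^2)$, does not depend on $x$. The union $V$ of a group has at most $2d\Delta^2/s^3$ elements and is named by $O^*(\Delta^2/s)$ bits.

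For a group from $\mathcal B$, apply $\mathsf B(\beta)$ to $Q_V$. For the $i$th group from $\mathcal A(x)$, partition the kept points according to its name and apply $\mathsf B(\beta)$ in each part. By Lemma 3.2(a), the AND over all groups has a bounded approximation of cost
$$O^*\Big(\frac s\Delta\Big(\frac{\Delta^2}s+\Big(\frac{d\Delta^2}{s^3}\Big)^\beta\Big)\Big).$$
This is $O^*(D)$, since a power of $s$ is largest at an endpoint of $[\Delta,\Phi]$. Multiply these approximations over all scales $s>\Delta$.

There remain $O^*(\Delta)$ sets of scale at most $\Delta$. Partition the kept points according to the names of these sets. In each cell their union $W$ is a fixed $O^*(\Delta)$-explicit set with $|W|\le d/2$. The factor not yet approximated is $Q_{T\setminus W}(x')\,Q_W(x)$. Repeat the whole construction for $Q_W$ inside the cell, with the same $\Delta$ and $\Phi$. After at most $\log d+1$ levels, $W$ is empty.

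The abandoned cells have total measure $O(1/\log N)\le1/4$. All other cells are good. On a rejected cell take $F=0$ and $T_Y=\emptyset$. On a final kept cell, let $F$ be the product of the approximations from all levels, and let $T_Y$ be the union of the sets $T\setminus W$. Take $\tilde x_j$ from the erased point at the level where $j$ leaves $W$. Errors and expected numbers of violations add over the levels. $\square$

**Corollary 3.6** *$\mathsf B(1/4)$ holds.*

**Proof:** A single constraint is explicit, so Lemma 3.2(a) gives $\mathsf B(1/2)$. Let $\Phi$ be the largest power of 2 not exceeding $\sqrt d$. By Lemma 3.2(a), each $Q_{T_Y}(\tilde x)$ in Lemma 3.5 has a bounded approximation of cost $O^*(\Delta+d^{1/4})$.

With $\beta=1/2$ and $\Delta=d^{1/3}$ we get $D=O(d^{1/3})$, and Lemma 3.2(b) gives $\mathsf B(1/3)$. With $\beta=1/3$ and $\Delta=d^{1/4}$ we get $D=O(d^{1/4})$, and Lemma 3.2(b) gives $\mathsf B(1/4)$. $\square$

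### 3.4 Rarely Violated Constraints

To go below $1/4$ we use the small expected number of violations. The next approximation need not be bounded.

**Lemma 3.7** *Let $1\le M\le w\le N$ be integers. Suppose $|T|\le w$ and the expected number of violated $j\in T$ is at most $M$. Put $D=w^{1/3}M^{1/6}$. Then there are an $O^*(D)$-explicit set $E$ with $\mu(E)\ge9/10$ and a function $G$ of cost $O^*(D)$ such that $\mathbf E[1_E|Q_T-G|]\le\zeta$.*

**Proof:** A *literal* is a condition $x_j\ge\tau$ with $1\le\tau\le N+1$. Identify $x$ with the set of literals it satisfies, and $T$ with its set of literals $x_j\ge\theta_j$. Then $Q_T(x)=[x\cap T=\emptyset]$. Give each literal the weight $\omega(\ell)=\max\{\Pr[\ell\in x],M/w\}$, so that $\omega(T)\le2M$. Let $k=O(\sqrt M\log N)$ be the degree of $q_{2M}$, and put $r=\lambda^3k$ and $b=\lceil(w/M)^{1/3}\rceil$.

*Step 1: Construct $E$.* We define sets of literals $U_0\supseteq U_1\supseteq\cdots$, starting with all literals. Let $E_i$ consist of the points with $|x\cap U_{i'}|\le\lambda\omega(U_{i'})$ for all $i'\le i$. For a sequence $A$ of at most $r$ literals, put
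$$\pi_i(\ell\mid A)=\Pr[\ell\in x\mid x\in E_i,\ A\subseteq x],$$
or 0 if the condition is empty. For $\varphi=1,2,4,\dots$ up to $w$, the set
$$U_i(A,\varphi)=\{\ell\in U_i:\pi_i(\ell\mid A)\ge\varphi\,\omega(\ell)\}$$
has weight at most $\lambda\omega(U_i)/\varphi$.

Given $S\subseteq T\cap U_i$, define $L_i(A)$ as follows. Start with the empty set. Go through the prefixes $A'$ of $A$, from the empty one to $A$ itself, and for each prefix go through all $\varphi$. Add $U_i(A',\varphi)$ whenever it contributes new elements of $S$ of weight at least $4\lambda M/\varphi$. Then
$$\omega(L_i(A))\le\frac{\omega(U_i)}{4M}\,\omega(S\cap L_i(A)),\tag{2}$$
$$\sum_{\ell\in S\setminus L_i(A)}\pi_i(\ell\mid A)\le2M+\sum_\varphi2\varphi\cdot\frac{4\lambda M}\varphi\le\lambda^2M.\tag{3}$$
Given $U_0,\dots,U_i$, the set $L_i(A)$ is named by $A$ and one bit for each pair $(A',\varphi)$. This takes $O^*(r)$ bits.

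Begin with $S=T\cap U_i$ and $U_{i+1}=\emptyset$. While some $A$ has $\omega(S\cap L_i(A))>M/b$, add $L_i(A)$ to $U_{i+1}$, remove it from $S$, and recompute the sets $L_i$. There are at most $2b$ additions, and (2) gives $\omega(U_{i+1})\le\omega(U_i)/2$. Call the final $S$ the $i$th *layer* $T_i$, and keep the final sets $L_i(A)$.

After $h=O(\log N)$ layers $U_h$ is empty, so the layers partition $T$. Let $E=E_h$. It is $O^*(br)$-explicit, and $\mu(E)\ge1-h/\lambda\ge9/10$. The set $L(A)=\bigcup_i(T_i\cap L_i(A))$ has at most $hw/b$ elements, and it can only grow when $A$ is extended.

Call a sequence $A=(\ell_1,\dots,\ell_r)$ of distinct elements of $T$ *admissible* if its layers $i_1,\dots,i_r$ are nondecreasing and $\ell_a\notin L(A_{<a})$ for all $a$. Since the sets $E_i$ decrease,
$$\Pr[x\in E,\ A\subseteq x]\le\prod_a\pi_{i_a}(\ell_a\mid A_{<a}).$$
Applying (3) to each position, from last to first, gives
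$$\sum_{A\text{ admissible}}\Pr[x\in E,\ A\subseteq x]\le(h\lambda^2M)^r.\tag{4}$$

*Step 2: Subsample.* Write $q_{2M}(2M(1-y))=\sum_{i\le k}\alpha_iy^i$, where $\sum|\alpha_i|=2^{O(k)}$. At $y=(1-\frac1{2M})^{|x\cap T|}$, this polynomial is within $\zeta$ of $Q_T(x)$.

Moreover, $y^i$ is the mean of $[x\cap T'=\emptyset]$, where $T'$ contains each element of $T$ independently with probability $\sigma=1-(1-\frac1{2M})^i\le k/M$. It therefore suffices to approximate $[x\cap T'=\emptyset]$ on $E$ with mean error $O(2^{-r})$, and then to average over the random choices.

*Step 3: Expand.* Order $T$ by layers, and uniformly at random within each layer. Define
$$V^+_\emptyset=T',\qquad V_A=V_A^+\setminus L(A),\qquad V^+_{A\ell}=\{\ell'\in V_A:\ell'>\ell\}\quad(\ell\in V_A).$$
Let $Z_A$ be the union of $V_{A'}^+\cap L(A')$ over the prefixes $A'$ of $A$. Then $Z_A\subseteq T'\cap L(A)$. Put $R_A=[A\subseteq x]\,[x\cap(Z_A\cup V_A)=\emptyset]$. Splitting according to the last element of $x\cap V_A$ gives
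$$R_A=[A\subseteq x]\,[x\cap Z_A=\emptyset]-\sum_{\ell\in V_A}R_{A\ell}.$$
Iterating from the empty sequence, we obtain
$$[x\cap T'=\emptyset]=\sum_{|A|<r}(-1)^{|A|}[A\subseteq x]\,[x\cap Z_A=\emptyset]+(-1)^r\sum_{|A|=r}R_A,\tag{5}$$
where the sums range over the sequences generated by the recursion.

Each sequence in the last sum is admissible, increasing, and contained in $T'$. A fixed admissible sequence with $r_i$ elements in layer $i$ has the last two properties with probability $\sigma^r/\prod_ir_i!\le(\sigma h)^r/r!$. By (4), dropping the last sum causes mean error at most $(eh^2\lambda^2k/r)^r\le2^{-r}$ on $E$.

At most $N^r$ sequences can occur in the first sum. Let $z=\lceil6\sigma hw/b+2r\log N\rceil$. For a fixed $A$, the Chernoff bound gives $|T'\cap L(A)|\le z$ except with probability $2^{-z}\le N^{-2r}$. In the exceptional case, drop the term. Otherwise, use Fact 2.3(b) to replace $[x\cap Z_A=\emptyset]$ by a polynomial in the literals with error $N^{-2r}$ and degree
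$$O(\sqrt{zr\log N})=O^*(\sqrt{w/b}+\sqrt M).$$
The additional mean error is at most $2N^{-r}$. A product of $m$ literals is $O^*(m)$-explicit, so the total cost is $O^*(b\sqrt M+\sqrt{w/b})=O^*(D)$. $\square$

**Theorem 3.8** *For all $X$ and $\theta$, the function $Q$ has an approximation of cost $O^*(d^{7/30})$.*

**Proof:** Apply Lemma 3.5 with $\beta=1/4$, $\Delta=d^{7/30}$, and $\Phi$ the largest power of 2 not exceeding $d^{2/5}$. Then $\Phi\le\Delta^2$, and
$$D=O(d^{7/30}+d^{23/120}+d^{1/6}d^{1/15})=O(d^{7/30}).$$

By Markov's inequality, after discarding good cells of total measure at most $1/10$, the expected number of violations within each remaining good cell is $M=O^*(d^{1/5})$. In each such cell apply Lemma 3.7 to the points $\tilde x$, with $w=O^*(d^{3/5})$. Its cost is $O^*(d^{1/5+1/30})=O^*(d^{7/30})$.

Split each such cell into its set $E$ and the rest. The sets $E$ have total measure greater than $1/2$. Since $F$ is bounded, $FG$ has total error at most $2\zeta$ on them. Lemma 3.2(b) completes the proof. $\square$

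## 4 Reducing the Dimension

Let $f$ be a union of at most $t$ boxes in $\Re^n$, and let a labeled sample be given. As in [4], we work on the grid $V^n$, where $V$ is the set of coordinates of sample points. Identify $V$, in order, with an interval of integers. On the grid, $f$ is a union of at most $t$ nonempty grid boxes, called the *target boxes*. Integer points outside the grid count as negative.

The algorithm draws $s\in\{-1,1\}^n$ once and maintains a collection of *pieces* $(u,R,z,K)$, where:

- $u$ is a positive grid point.
- $R$ is a box. Its interval $R[i]$ is the largest interval around $u_i$ within which coordinate $i$ of $u$ can be changed, with the others fixed, while $f$ stays 1.
- $z_i$ is the $(-s_i)$-end of $R[i]$.
- $K$ is a set of coordinates, initially empty.

The piece *accepts* $x$ if $x\in R$ and $f(\langle x,K,v\rangle)=1$ for some *anchor* $v\in\{u,z\}$. Put $\Lambda=8t\ln(12t)$.

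> **Algorithm REDUCE**
>
> Draw $s$ uniformly and start with no pieces. While a positive sample point is accepted by no piece, or a negative one is accepted by some piece, call WALK or EXPAND on it, respectively. Fail if some $|K|$ exceeds $8\Lambda$.
>
> **EXPAND**, for a negative point $x$ accepted by a piece through the anchor $v$:
> 1. While there is $i\notin K$ with $x_i\ne v_i$ such that setting $x_i:=v_i$ leaves $x$ negative, make this change.
> 2. Add to $K$ all $i\notin K$ with $x_i\neq v_i$.
>
> **WALK**, for a positive point $y$ accepted by no piece:
> 1. Set $P:=\emptyset$.
> 2. While $w=y+s_ie_i$ is positive for some $i\notin P$, where $e_i$ is the $i$th unit vector:
>    - If no piece accepts $w$, set $y:=w$.
>    - Otherwise take a piece $(u,R,z,K)$ that accepts $w$. If $\langle w,K,z\rangle$ is positive, add $i$ to $P$. If it is negative, call EXPAND on it with this piece and quit the walk.
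> 3. Create a piece with $u=y$.

*Figure 1: Reduction to low-dimensional sections.*

The call inside WALK is legal, because a piece that accepts $w$ also accepts $\langle w,K,z\rangle$. Each call to EXPAND enlarges $K$, because $x$ stays negative while $\langle x,K,v\rangle$ is positive.

**Lemma 4.1** *At most $t$ pieces are created, and $|P|\le2t$ in every walk.*

**Proof:** For every $K$, a piece accepts all of each target box that contains its point $u$. The point $u$ of a new piece is accepted by no earlier piece. So no target box contains two of these points, and there are at most $t$ pieces.

Suppose $i$ is added to $P$ because of the piece $(u,R,z,K)$. From then on $y_i$ is fixed. If $y\notin R$, then $y_i\notin R[i]$, and this piece accepts no later candidate $w$. This case occurs at most $t$ times.

If $y\in R$, then $\langle y,K,z\rangle$ is negative, while $\langle w,K,z\rangle$ lies in some target box $B$. Hence $B[i]$ lies strictly beyond $y_i$ in direction $s_i$. Charge the addition to $B$. At any later addition, the tested point $\langle w',K',z'\rangle$ has $i$th coordinate $y_i$ or $z'_i$. The latter is the $(-s_i)$-end of an interval that contains $y_i$. Neither value is in $B[i]$, so $B$ is charged only once. $\square$

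**Lemma 4.2** *REDUCE runs in time polynomial in $n$, $t$ and the sample size. It fails with probability at most $1/2$.*

**Proof:** Each iteration creates a piece or enlarges some $K$, and a walk has $O(n|V|)$ steps. This gives the running time.

A *pattern* is a set $D\subseteq[n]$ together with signs $\eta\in\{-1,1\}^D$. We fix two families of patterns, independently of $s$.

1. Take a nonempty set $J$ of target boxes. Let $D$ consist of the coordinates in which their intervals are not all equal. Choose $\eta_i$ so that their $\eta_i$-ends are not all equal.
2. Take a target box $B$, a sequence $C_1,\dots,C_m$ of distinct target boxes, and signs $\tau_1,\dots,\tau_m$. Let $D$ consist of the $i$ with $B[i]\not\subseteq C_b[i]$ for some $b$. For the least such $b=b(i)$, choose $\eta_i$ so that the $(\tau_b\eta_i)$-end of $B[i]$ is outside $C_b[i]$.

There are at most $2^t+t(2t+1)^t\le(6t)^t$ patterns. By Hoeffding's inequality, $s$ agrees with $\eta$ on fewer than $|D|/4$ coordinates with probability at most $e^{-|D|/8}$. So with probability at least $1/2$, every pattern satisfies
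$$|D|\le\max\big\{\Lambda,\ 4\,\#\{i\in D:s_i=\eta_i\}\big\}.\tag{6}$$
We show that (6) prevents failure.

Fix a piece, and let $P$ come from the walk that created it. Let $J$ be the set of target boxes that contain $u$, and pick $B\in J$. For $i\notin P$, the value $u_i$ is the $s_i$-end of every box in $J$. So the pattern $D_1$ of $J$ agrees with $s$ only inside $P$, and (6) gives $|D_1|\le\Lambda$.

Suppose $i\notin D_1$ and $R[i]\ne B[i]$. Moving $u_i$ into $R[i]\setminus B[i]$ gives a point of a target box outside $J$. The point $u$ misses that box in coordinate $i$ alone, so there are at most $t$ such $i$. Let $E$ consist of these coordinates together with $P$ and $D_1$. Then $|E|\le\Lambda+3t$. For $i\notin E$ we have $R[i]=B[i]$, and its $s_i$-end and $(-s_i)$-end are $u_i$ and $z_i$.

Whenever EXPAND adds $i$ to $K$, setting $x_i:=v_i$ would put $x$ in some target box $C$. Call $C$ the *witness* of $i$. It has three properties:

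(a) $C$ witnesses only one coordinate in this call, since $x$ misses $C$ in coordinate $i$ alone.

(b) $R[i]\not\subseteq C[i]$, since $x\in R$.

(c) $v_j\in C[j]$ for every $j$ outside the enlarged $K$.

List the witnesses for this piece as $C_1,\dots,C_m$, in order of first use. Put $\tau_b=1$ if the first call that uses $C_b$ has anchor $u$, and $\tau_b=-1$ if it has anchor $z$. Together with $B$, this defines a pattern $(D_2,\eta)$. By (b), $K\subseteq E\cup D_2$.

Let $i\in D_2\setminus E$ satisfy $s_i=\eta_i$, and put $b=b(i)$. In the first call that uses $C_b$, the anchor has $v_i\notin C_b[i]$. By (c), the coordinate $i$ enters $K$ in that call or earlier. By (b) and the minimality of $b$, its witness is some $C_{b'}$ with $b'\ge b$, and $C_{b'}$ is not used in any earlier call. So $i$ enters $K$ in the first call that uses its own witness. By (a), there are at most $t$ such $i$.

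Now (6) gives $|D_2|\le4\Lambda+16t$. Hence $|K|\le5\Lambda+19t\le8\Lambda$. $\square$

## 5 The Learning Algorithm

We first turn Theorem 3.8 into a learner for low dimension. The explicit functions are defined only on a given multiset, so the point to be classified is placed among the sample points, as in [15].

**Lemma 5.1** *Let $\gamma>7/30$ and $d\le8\Lambda$. Unions of $t$ boxes in $\Re^d$ are PAC learnable, without queries, in time $\mathrm{poly}(1/\epsilon,\log(1/\delta))\cdot2^{O(t^\gamma)}$.*

**Proof:** Let $N$ be the larger of $32dt$ and a sufficiently large constant. Consider any sequence of $m$ points in $\Re^d$. Replace coordinate $i$ of each point $x$ by the two integers $\lceil N\alpha\rceil$ and $\lceil N\alpha'\rceil$. Here $\alpha$ and $\alpha'$ are the fractions of the sequence whose $i$th coordinate is at most $x_i$ and at least $x_i$, respectively. This gives a multiset $X\subseteq\{0,\dots,N\}^{2d}$.

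A constraint $x_i\le b$ that is satisfied by a fraction $\alpha$ of the points corresponds to the threshold $\lceil N\alpha\rceil+1$, up to an error of $1/N$. The same holds for lower bounds. So each box agrees with some function $Q$ outside measure $2d/N\le1/(16t)$. By Theorem 3.8, each box is within mean error $1/(8t)$ of a function of cost
$$D=N^{O(c)}d^{7/30}=O(t^\gamma),$$
provided that $c$ is small enough. This bound does not depend on $m$.

Write the labels as $y=\pm1$. If at most a quarter of the points are positive, the constant $-1$ has correlation at least $1/2$ with $y$. Otherwise some box $B$ of the target has $\mathbf E[y1_B]=\mu(B)\ge1/(4t)$. In both cases some $D$-explicit function, or its negative, has correlation at least $\eta=2^{-D}/(8t)$ with $y$. All these functions can be listed from the unlabeled points, by running every program of at most $D$ bits for $2^Dm^2$ steps.

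Run the Hedge algorithm [14] along the sequence, with these functions and their negatives as experts. Its prediction $p_i\in[-1,1]$ uses only the labels before position $i$, and its regret is $O(\sqrt{mD})$. For a suitable $m=O(D/\eta^2)$, every sequence therefore satisfies $\frac1m\sum_iy_ip_i\ge\eta/2$.

A weak hypothesis consists of $m-1$ random labeled examples, a uniform position $i\in[m]$, and a uniform threshold in $[-1,1]$. Given $x$, it inserts $x$ at position $i$, computes $p_i$, and compares $p_i$ with the threshold. For a random $x$ the $m$ points are independent and identically distributed. So the expected correlation of the hypothesis with the target is at least $\eta/2$.

It follows that the correlation is at least $\eta/4$ with probability at least $\eta/4$. Generating $O(1/\eta)$ hypotheses and testing them on fresh examples finds one of correlation at least $\eta/8$, with probability $2/3$. All of this takes time $2^{O(t^\gamma)}$, and Theorem 2.2 applies. $\square$

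> **Algorithm LEARN_UNION**
> 1. Draw a sample of the size given by Theorem 2.1 for $2t^2$ boxes, error $\epsilon/2$ and confidence parameter $\delta/3$.
> 2. Run REDUCE until it succeeds, at most $\lceil\log(3/\delta)\rceil$ times.
> 3. For each piece $(u,R,z,K)$ and each anchor $v$, learn the section $x\mapsto f(\langle x,K,v\rangle)$ by Lemma 5.1, with parameters $\epsilon/(4t)$ and $\delta/(6t)$. To produce an example, draw $x$, project it to $K$, and label it by a query to $\langle x,K,v\rangle$.
> 4. Output the union of the learned sections, each intersected with its box $R$, now viewed as a box in $\Re^n$.

*Figure 2: Learning a union of $t$ boxes in $\Re^n$.*

**Theorem 5.2** *For every constant $\gamma>7/30$, Algorithm LEARN_UNION learns unions of $t$ possibly intersecting boxes in $\Re^n$, in the PAC+MQ model, in time*
$$\mathrm{poly}\Big(n,\frac1\epsilon,\log\frac1\delta\Big)\cdot2^{O(t^\gamma)}.$$
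*In particular, for every constant $a<30/7$, unions of $O(\log^an)$ boxes are learnable in polynomial time.*

**Proof:** By Lemma 4.2, Step 2 succeeds with probability at least $1-\delta/3$. Let $H\subseteq\Re^n$ be the union, over pieces and anchors, of the sets $\{x\in R:f(\langle x,K,v\rangle)=1\}$. The stopping rule of REDUCE makes $H$ consistent with the sample. By Lemma 4.1 there are at most $2t$ sections, so $H$ is a union of at most $2t^2$ boxes. By Theorem 2.1, its error is at most $\epsilon/2$, except with probability $\delta/3$.

Each section is a union of at most $t$ boxes in dimension at most $8\Lambda$. (It is a constant if $K$ is empty.) Except with probability $\delta/3$, all sections are learned to error $\epsilon/(4t)$. The output then differs from $H$ with probability at most $\epsilon/2$. The running time follows from Lemmas 4.2 and 5.1. For the last statement, choose $\gamma$ with $7/30<\gamma\le1/a$. $\square$

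**Remark 5.3** The algorithm only compares coordinates of examples and copies them into queries. It therefore works over any ordered domain, and over $\{0,1\}^n$ it learns $t$-term DNF within the same bound. Also, Lemma 5.1 is used as a black box. Any faster PAC+MQ algorithm for $t$ boxes in dimension $O(t\log t)$ carries over to all dimensions with polynomial overhead.
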